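\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\tp}{top}
\newcommand{\cM}{\mathcal M}
\newcommand{\cV}{\mathcal V}
\newcommand{\cY}{\mathcal Y}
\newcommand{\tP}{\widetilde P}
\newcommand{\hM}{\widehat M}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Quasi-Polynomial Reduction of the Discount Factor\\ for Linear Programs over Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linear programs over grids (Grid-LPs) are equivalent to discounted Markov decision processes (MDPs). The classical methods solve them efficiently when the horizon $H=1/(1-\gamma)$ is polynomial, and can take exponential time otherwise. We show that every MDP can be brought into the first regime. From the transition probabilities of an MDP with $m$ actions, we construct a binary MDP with $(m\log 2H)^{O(\log m)}$ states whose horizon is polynomial in $m$ and independent of $H$. A fixed linear map of the rewards preserves all optimal values exactly. Hence Grid-LPs reduce in quasi-polynomial time to linear programs over cubes with discount factor $1-m^{-O(1)}$. The values of any MDP can also be approximated to exponential precision by a monotone dynamic program of quasi-polynomial size. The proof rests on a sparse factorization of K-matrices, obtained by erasing the loops of a Markov chain with a stack of logarithmic height. We also prove that the size must depend on $H$: for doubly exponential $H$, every such reduction needs $2^{\Omega(m)}$ actions.
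\end{abstract}

\section{Introduction}

Many hard instances for the simplex method, beginning with those of Klee and Minty~\cite{KM}, are \emph{linear programs over grids} (Grid-LPs). Their feasible regions are combinatorially products of simplices. Klaus~\cite{Kla} worked out the equivalence of Grid-LPs, complementarity problems with hidden K-matrices, and \emph{discounted Markov decision processes} (MDPs). He also reduced all three to \emph{linear programs over cubes} (Cube-LPs).

Under this equivalence every Grid-LP has a discount factor $\gamma$, and thus a \emph{horizon} $H=1/(1-\gamma)$. The horizon governs the classical methods. Value iteration gains one bit of accuracy in $O(H)$ rounds. Dantzig's simplex method and Howard's policy iteration take a number of steps polynomial in $H$ and the number of actions~\cite{Ye,HMZ}. If $H$ is unrestricted, then policy iteration can take exponentially many steps~\cite{Fea,HDJ}, and path-following interior-point methods are not strongly polynomial~\cite{SLC}.

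This leads to a question that recurs in~\cite[Sections 3, 5 and 8]{Kla}: how small can the discount factor of an equivalent problem be made? The known transformations essentially keep the state space. One can remove self-loops~\cite{Kla}, rescale the states~\cite{Vei}, choose the best hidden K-witness~\cite{Mor}, or exploit a state to which all policies return quickly~\cite{AG,FH}. None of these bounds the horizon in general, because different policies can be trapped in different nested sets of states. The reduction to cubes in~\cite{Kla} doubles the horizon with each step. At the other extreme, listing all policies as actions gives horizon one and exponential size. For deterministic processes, path doubling avoids the dependence on $H$~\cite{PT}. For stochastic processes we know of no earlier general bound between the two extremes.

We prove that a polynomial horizon can always be attained at quasi-polynomial size. \emph{Every discounted MDP with $m$ actions is equivalent to a binary MDP with horizon $m^{O(1)}$ and $(m\log 2H)^{O(\log m)}$ states.} The equivalence is exact and holds for all rewards at once: the original feasible region is a linear image of the new one. We also prove that no subexponential size bound in terms of $m$ alone is possible. In particular, no reduction of this kind is strongly polynomial.

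These results concern the structure of the problem, and do not give a faster algorithm. A strongly polynomial algorithm for general linear programming has recently been announced~\cite{OAI}, and circuits with subtraction can optimize over any polytope of small extension complexity~\cite{Virt}. Neither result supplies a short-horizon MDP that projects onto a given one. Our reduction uses the rewards only through nonnegative linear combinations. As far as we know, it gives the first circuits of subexponential size, built from maxima and such combinations, that approximate the values of general MDPs of exponential horizon. This circuit model is studied in~\cite{HL,HS}, where exponential lower bounds are proved for other linear programs.

Section~\ref{sec:prelim} fixes notation. In Section~\ref{sec:stack} we consider a single policy and erase the loops of its Markov chain while remembering only $O(\log m)$ states. The stack used for this is adapted from Nivasch's cycle detection method~\cite{Niv}, and the accounting of erased loops is the one familiar from Wilson's algorithm~\cite{Wil}. In Section~\ref{sec:round} we round the resulting factorization, so that the rows of one factor come from a small set that does not depend on the policy. These rows become the states of the new MDP in Section~\ref{sec:red}, which contains the main result, Theorem~\ref{thm:main}. Section~\ref{sec:grid} gives the consequences for Grid-LPs, and Section~\ref{sec:lower} proves the lower bound.

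\section{Preliminaries}\label{sec:prelim}

Inequalities between vectors or matrices are entrywise. The $j$th unit row vector is $e_j$. The \emph{mass} of a vector is the sum of its entries, with their signs. The principal submatrix of $M$ on a set $X$ is $M_X$.

\subsubsection*{Markov decision processes and their lifts}

An MDP $\cM$ has states $[n]$ and $m$ actions. Each action $a$ belongs to a state $j(a)$, and each state has at least one action. The process is \emph{binary} if each state has exactly two. Action $a$ has a nonnegative row vector $p_a$ of transition probabilities, of mass $1-\sigma_a\le1$. With probability $\sigma_a$ the process stops. A \emph{policy} selects one action in each state. The \emph{horizon} is the largest expected number of steps over all policies and initial states, and we require it to be finite. The MDP is \emph{discounted} with factor $\gamma$ if $\sigma_a=1-\gamma$ for all $a$.

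Put $A_a=e_{j(a)}-p_a$. The \emph{divergence} of $u\in\mathbb R^m$ is $\sum_a u_aA_a$. Let $Q(b)$ be the set of nonnegative row vectors with divergence $b$. For $b\ge0$, the vertices of $Q(b)$ are the vectors of expected action counts of the policies, and $Q(b)=\sum_j b_jQ(e_j)$. For a reward vector $r\in\mathbb R^m$, the optimal value of state $j$ is
\[
V_j(r)=\max\{ur:\ u\in Q(e_j)\}.
\]
If $\cM$ is discounted and $b>0$, then optimizing over $Q(b)$ is a Grid-LP in \emph{stochastic form}. It is a Cube-LP if $\cM$ is binary.

\begin{defn}
An MDP $\cM'$ is a \emph{lift} of $\cM$ if there are a matrix $R$ and, for each state $j$ of $\cM$, a state $j'$ of $\cM'$ such that
\[
V'_{j'}(Rr)=V_j(r)\qquad\text{for all } r\in\mathbb R^m .
\]
\end{defn}

Equivalently, $Q'(e_{j'})R=Q(e_j)$ for all $j$. A lift of a lift is a lift. The next lemma combines a binary splitting of the states with the Hoffman--Veinott rescaling~\cite{Vei}.

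\begin{lem}\label{lem:binary}
Let $\cM$ have $N$ states with at most $2^d$ actions each, where $d\ge1$. Let $t_j\in[1,T]$ satisfy $1+\sum_i p_{ai}t_i\le t_{j(a)}$ for all actions $a$. Then there are a binary discounted MDP with at most $2^dN+1$ states and horizon $dT$, whose states include those of $\cM$, and a matrix $R\ge0$ such that $V'_j(Rr)=(T/t_j)V_j(r)$.
\end{lem}

\begin{proof}
Replace the choice in state $j$ by a tree of $d$ successive binary choices, repeating actions if necessary. Give a node $q$ at depth $i<d$ of this tree the number $t'_q=dt_j-i$. These numbers lie in $[1,dT]$ and satisfy the hypothesis for the binary process. Multiply each transition probability from $q$ to $q'$ by $t'_{q'}/t'_q$, and each reward at $q$ by $dT/t'_q$. This multiplies the value of $q$ by $dT/t'_q$. Every transition vector now has mass at most $1-1/(dT)$. Raise it to exactly this mass by a transition to a new state that has zero rewards and leads only to itself.
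\end{proof}

\subsubsection*{K-matrices}

A \emph{Z-matrix} is a square matrix with nonpositive off-diagonal entries. It is a \emph{K-matrix} if all its principal minors are positive. We use two facts from~\cite{FP}. First, it suffices that the leading principal minors are positive. Second, if $M$ is a K-matrix and $M'\ge M$ is a Z-matrix, then $M'$ is a K-matrix, $0\le M'^{-1}\le M^{-1}$, and $\det M'\ge\det M$.

Write a K-matrix as $M=\Delta(I-W)$, where $\Delta$ is its diagonal part. Then $W\ge0$ has spectral radius less than one. The entry $Z_{uv}$ of $Z=(I-W)^{-1}$ is the total $W$-weight of the walks from $u$ to $v$. Define
\[
\tau(M)=\tr Z=\sum_v \frac{M_{vv}\det M_{-v}}{\det M},
\]
where $M_{-v}$ omits row and column $v$. The description by walks shows that $\tau(M_X)\le\tau(M)$.

\begin{lem}\label{lem:trace}
\begin{enumerate}
\item[\rm(a)] If $W\ge0$ has spectral radius less than one and $Z=(I-W)^{-1}$, then $Z^2\le(\tr Z)Z$.
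\item[\rm(b)] Let $M$ and $\hM$ be K-matrices with $\det\hM=\det M$ and $\hM\le M+\eps\Delta$, where $\eps\ge0$ and $\Delta$ is the diagonal part of $M$. Then $\tau(\hM)\le(1+\eps)e^{\eps\tau(M)}\tau(M)$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Splitting at the first visit to $v$ shows that the walks from $u$ to $w$ that visit $v$ have total weight $Z_{uv}Z_{vw}/Z_{vv}$. Hence $Z_{uv}Z_{vw}\le Z_{vv}Z_{uw}$. Now sum over $v$.

(b) For $t\ge0$, the derivative of $\ln\det(M+t\Delta)_{-v}$ is $\tr\bigl(((M+t\Delta)_{-v})^{-1}\Delta_{-v}\bigr)\le\tau(M)$. Hence $\det\hM_{-v}\le\det(M+\eps\Delta)_{-v}\le e^{\eps\tau(M)}\det M_{-v}$. Also $\hM_{vv}\le(1+\eps)M_{vv}$.
\end{proof}

\section{Loop erasure with a stack of logarithmic height}\label{sec:stack}

In this section and the next, $P$ is the $n\times n$ transition matrix of one policy. We assume that each row has mass at most $1-1/H$.

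Given an order of the states, let $h(j,s)$ be the probability that the chain started at $j$ visits $s$, and visits no smaller state before that. Thus $h(s,s)=1$, and $h(j,s)=0$ for $j<s$. Put $\kappa_j=\sum_s h(j,s)$.

\begin{lem}\label{lem:order}
The states can be ordered so that $\sum_j 2^{\kappa_j}\le n(n+1)$.
\end{lem}

\begin{proof}
List the states of a trajectory by their first visits, and let $Y$ count the left-to-right minima of the list. Then $\kappa_j$ is the expectation of $Y$ for the chain started at $j$. By Jensen's inequality, $2^{\kappa_j}$ is at most the expectation of $2^Y$. For a fixed trajectory and a uniformly random order, the $i$th entry is a left-to-right minimum with probability $1/i$, independently of the other entries. So $2^Y$ has mean at most $\prod_{i\le n}(1+1/i)=n+1$. Sum over $j$ and take an order that is no worse than average.
\end{proof}

Number the states in such an order, and put
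\[
D(s)=\{j:\ h(j,s)>1/2\},\qquad k=\lceil4\log_2(n+1)\rceil,\qquad \tau_0=(n+1)^{10}.
\]

\begin{defn}
A \emph{stack} is a nonempty sequence $v=(s_1<\dots<s_l)$ with $s_i\in D(s_{i'})$ for all $i'<i$. Its \emph{top} is $\tp(v)=s_l$, and its length is $|v|=l$. The set of stacks with prefix $u$ is $T(u)$, and $T^\circ(u)=T(u)\setminus\{u\}$. A union of sets $T(u)$ is \emph{closed}.
\end{defn}

A state $j$ lies in fewer than $2\kappa_j$ of the sets $D(s)$. Hence every stack has length at most $k$, and at most $4^{\kappa_j}$ stacks have top $j$.

We let the chain drive a stack whose top is the current state. Suppose that the stack is $v$ and the chain moves to $i$. Let $u$ be the longest prefix of $v$, possibly empty, with $i\in D(s)$ for all entries $s$ of $u$. If $\tp(u)=i$, then the new stack is $u$. Otherwise it is $u$ followed by $i$, and we call the move \emph{forward}. This defines a transition matrix $\tP$ on the stacks. If $\Pi$ is the matrix with rows $e_{\tp(v)}$, then
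\begin{equation}\label{eq:cover}
\tP\,\Pi=\Pi P .
\end{equation}
A move from $v$ to $w$ is forward exactly if $v\notin T(w)$. A set $T(u)$ can be entered only at $u$.

Let $\Phi_{vu}$ be the probability of reaching $u$ from $v$ without leaving $T(u)$. Thus $\Phi_{uu}=1$, and $\Phi_{vu}=0$ for $v\notin T(u)$. Let $1-\eta_u$ be the probability of returning from $u$ to $u$ without leaving $T(u)$. The matrix $M=(I-\tP)\Phi$ has the entries
\begin{equation}\label{eq:M}
M_{uu}=\eta_u,\qquad M_{vu}=0\ \text{ for } v\in T^\circ(u),\qquad M_{vu}=-\tP_{vu}\ \text{ for } v\notin T(u).
\end{equation}
For a closed set $X$ we have $M_X=(I-\tP)_X\Phi_X$, and $\Phi_X$ is unit triangular. Therefore
\begin{equation}\label{eq:det}
\det M_X=\det(I-\tP)_X>0 .
\end{equation}
If the stacks are listed by decreasing length, then every initial segment is closed. So $M$ is a K-matrix. The following bound does not depend on $H$.

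\begin{prop}\label{prop:trace}
We have $\tau(M)\le\tau_0$.
\end{prop}

\begin{proof}
Write $M=\Delta(I-W)$ and $Z=(I-W)^{-1}$. By \eqref{eq:M}, $W$ gives a forward move from $v$ to $w$ the weight $\tP_{vw}/\eta_v$, and gives other moves weight zero. A \emph{walk} will mean a sequence of forward moves.

Fix a stack $v$ with top $t$. For $s\le t$, let $Z^{(s)}$ be the total weight of the closed walks at $v$ on which all tops are at least $s$. Then $Z_{vv}=Z^{(1)}$. On such a walk, an entry smaller than $s$ could not be restored after its removal. So the walk stays in the set $X$ of stacks whose top is at least $s$ and whose entries below $s$ are those of $v$. The set $X$ contains at most one stack $u$ with top $s$. If there is none, then $Z^{(s)}=Z^{(s+1)}$. Otherwise let $\rho$ be the total weight of the walks in $X$ that start at $u$ and end at their first return to $u$. For $s<t$, let $\rho'$ be the weight of those that avoid $v$. We claim that
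\begin{equation}\label{eq:rho}
\rho\le1/2\qquad\text{and}\qquad \rho-\rho'\le h(t,s).
\end{equation}

The closed $\tP$-paths at a stack $w$ inside $T(w)$, including the trivial path, have total weight $1/\eta_w$. Take a walk counted by $\rho$, and insert such a path at each of its positions except the last. The $\tP$-paths obtained in this way have total probability equal to the weight of the walk. Each of them determines the walk and the insertions. Indeed, a forward move into $w$ comes from outside $T(w)$, so the insertion at $w$ ends with the last visit to $w$ before the path next leaves $T(w)$.

All these paths stay in $X$ and end at their first visit to $u$ after leaving $T(u)$. They are therefore disjoint events for the chain started at $u$. When such a path leaves $T(u)$, it keeps the entries below $s$, so its new top $i$ lies outside $D(s)$. It must then reach $s$ before any smaller state, which has probability $h(i,s)\le1/2$. A path that visits $v$ must do the same from $t$, after its first visit to $v$. The strong Markov property now gives \eqref{eq:rho}.

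For $s<t$, write $F(Y)=\det(I-W)_Y$. Cramer's rule, applied first at $v$ and then at $u$, gives
\[
\frac{Z^{(s)}}{Z^{(s+1)}}
=\frac{F(X\setminus\{v\})\,F(X\setminus\{u\})}{F(X)\,F(X\setminus\{u,v\})}
=\frac{1-\rho'}{1-\rho}\le1+2h(t,s).
\]
For $s=t$ we have $u=v$, and $Z^{(t)}=1/(1-\rho)\le1+2h(t,t)$. Hence $Z_{vv}\le e^{2\kappa_t}\le8^{\kappa_t}$. Summing over all stacks and using Lemma~\ref{lem:order}, we obtain
\[
\tau(M)\le\sum_t 32^{\kappa_t}\le\Bigl(\sum_t2^{\kappa_t}\Bigr)^5\le\tau_0 .\qedhere
\]
\end{proof}

\section{A sparse factorization with entries from a fixed set}\label{sec:round}

The entries of $\Phi$ depend on the policy and may take exponentially many values. We now pass to a factorization with rounded entries. It has to remain an exact identity, and the rounding errors have to preserve the Z-property. Put
\[
\eps=\frac1{4\tau_0},\qquad \delta=\frac{\eps^2}2,\qquad G=\frac{k2^{k+2}}{\delta},
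\]
and let $\Gamma$ consist of the numbers $i2^{-e}$ with integers $1\le i\le G$ and $0\le e\le\log_2(2HG)$. Then $|\Gamma|\le(n+1)^{O(1)}\log 2H$. For each $y\in[1/(2H),2]$, the interval $[y,(1+\delta)y]$ meets $\Gamma$.

Let $J_{vu}=1$ if $v\in T(u)$, and $J_{vu}=0$ otherwise. Put $L=(I-\tP)J$. For $v\in T(u)$, the entry $L_{vu}\ge1/H$ is the probability of stopping or leaving $T(u)$ in one step from $v$. For $v\notin T(u)$ it equals $-\tP_{vu}$.

\begin{prop}\label{prop:factor}
There is a factorization $L=\hM C$ with the following properties.
\begin{enumerate}
\item[\rm(a)] $C_{uu}=1$, $C_{vu}\in\Gamma\cap[1/(2H),2]$ for $v\in T(u)$, and $C_{vu}=0$ for $v\notin T(u)$.
\item[\rm(b)] $\hM_{vu}=-\tP_{vu}$ for $v\notin T(u)$, and $-\hM_{vu}\ge\frac\delta2\hM_{vv}C_{vu}$ for $v\in T^\circ(u)$.
\item[\rm(c)] $\hM$ is a K-matrix with $\tau(\hM)\le2\tau_0$.
\end{enumerate}
\end{prop}

\begin{proof}
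We construct the columns of both factors in order of decreasing length of $u$. Along with (a) and (b), we maintain
\begin{equation}\label{eq:inv}
\eta_u\le\hM_{uu}\le(1+\eps)\eta_u,\qquad C_{vu}\le(1+\eps)^{|v|-|u|}\quad\text{for }v\in T(u).
\end{equation}
Let $X$ be a closed set of stacks whose columns are finished. Then $L_X=\hM_XC_X$, and $\det\hM_X=\det M_X>0$ by \eqref{eq:det}. As before, it follows that $\hM_X$ is a K-matrix. By \eqref{eq:M}, (b) and \eqref{eq:inv}, Lemma~\ref{lem:trace}(b) applies to $M_X$ and $\hM_X$. It gives
\[
\tau(\hM_X)\le(1+\eps)e^{1/4}\tau_0\le2\tau_0 .
\]
At the end of the construction this proves (c).

Now let $u$ be the next stack and put $X=T^\circ(u)$. If $X$ is empty, then column $u$ of $\hM$ is that of $L$, and all requirements hold. Otherwise we have to choose $c=(C_{vu})_{v\in X}$. Column $u$ of $\hM$ is then forced to be
\begin{equation}\label{eq:col}
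\hM_{\cdot u}=L_{\cdot u}-\hM_{\cdot X}\,c .
\end{equation}
Write $\hM_X=\Delta(I-W)$ and $Z=(I-W)^{-1}$. Let $\ell=(L_{vu})_{v\in X}$ and $x=\hM_X^{-1}\ell$.

We first bound $x$. From below, $x\ge\Delta^{-1}\ell\ge1/(2H)$. Let $c^\circ$ be the sum of the columns of $C_X$ indexed by the stacks of length $|u|+1$. Then $\hM_Xc^\circ=(I-\tP)_X\mathbf 1\ge\ell$, and so $x\le c^\circ$. By \eqref{eq:inv},
\[
(1+\eps)x_v\le(1+\eps)^{|v|-|u|}\le2 .
\]

Put $y=x+2\delta Zx$. Lemma~\ref{lem:trace}(a) gives $Zx=Z^2\Delta^{-1}\ell\le2\tau_0x$, and hence $y\le(1+\eps/2)x$. Choose $c\in\Gamma^X$ with $y\le c\le(1+\delta)y$. Then $x\le c\le(1+\eps)x$, which gives (a) and the second part of \eqref{eq:inv}. Since $(I-W)y=\Delta^{-1}\ell+2\delta x\ge0$, we have $Wy\le y$. Therefore
\[
(I-W)c\ \ge\ (I-W)y-\delta Wy\ \ge\ \Delta^{-1}\ell+\delta(1-\eps)x\ \ge\ \Delta^{-1}\ell+\tfrac\delta2c .
\]
By \eqref{eq:col}, this is (b) for $v\in X$. For $v\notin T(u)$, row $v$ of $\hM_{\cdot X}$ vanishes because $T(u)$ is entered only at $u$. So (b) holds for these $v$ as well.

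Finally, row $u$ of \eqref{eq:col} reads
\begin{equation}\label{eq:diag}
\hM_{uu}=L_{uu}+\sum_{v\in X}\tP_{uv}c_v .
\end{equation}
If we had chosen $x$ in place of $c$, then the entries $\hM_{vu}$ with $v\in X$ would vanish. Comparing determinants on $T(u)$ would then give
\[
\Bigl(L_{uu}+\sum_{v\in X}\tP_{uv}x_v\Bigr)\det\hM_X=\det M_{T(u)}=\eta_u\det M_X .
\]
So the bracket equals $\eta_u$. The first part of \eqref{eq:inv} now follows from $x\le c\le(1+\eps)x$.
\end{proof}

For a sequence $s=(s_1,\dots,s_l)$ of distinct states and $y\in\mathbb R^l$, define
\[
[y]_s=\sum_{i=1}^l y_i\,(e_{s_i}-e_{s_{i-1}}),\qquad\text{where } e_{s_0}=0 .
\]
We call $y$ the \emph{coordinates} of this vector with respect to $s$. Its mass is $y_1$.

\begin{defn}
A \emph{template} is a vector $[y]_s$ with $1\le l\le k$ and $y\in\Gamma^l$.
\end{defn}

The sequence $s$ need not be increasing, so the set of templates does not depend on the policy. It has at most $(n|\Gamma|+1)^k$ members.

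To a stack $v$ with prefixes $u_1,\dots,u_l=v$, we attach the template $b_v=[C_{vu_1},\dots,C_{vu_l}]_v$. In particular $b_{(j)}=e_j$. Let $E$ be the matrix whose row $u_l$ is $e_{s_l}-e_{s_{l-1}}$. Then $JE=\Pi$, and the $b_v$ are the rows of $CE$. By \eqref{eq:cover},
\[
\hM CE=(I-\tP)\Pi=\Pi(I-P).
\]
From now on, write $\hM=\Delta(I-W)$. If $a$ is the action of the policy in state $\tp(v)$, then row $v$ of the last identity is
\begin{equation}\label{eq:rel}
b_v=\frac{A_a}{\hM_{vv}}+\sum_{w:\ v\notin T(w)}\frac{\tP_{vw}}{\hM_{vv}}\,b_w+z_v,
\qquad z_v=\sum_{i<l}W_{vu_i}b_{u_i}.
\end{equation}
All coefficients are nonnegative. The term $z_v$ absorbs the rounding errors. By (b), $W_{vu_i}\ge\frac\delta2C_{vu_i}$. The $i$th coordinate of $z_v$ with respect to $v$ is at most $C_{vu_i}$, because $(\hM C)_{vu_i}=L_{vu_i}\ge0$.

\section{A reduction from discounted MDPs to binary MDPs of polynomial horizon}\label{sec:red}

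Until Theorem~\ref{thm:main}, let $\cM$ be an MDP with $m\ge2$ actions in which every action has at most two successors and stops with probability at least $1/H$. We use identities such as \eqref{eq:rel} as the actions of a new process. To keep their number small, we first break $z_v$ into identities with boundedly many terms.

\begin{lem}\label{lem:split}
There is a set $\cV$ of $(m\log2H)^{O(\log m)}$ vectors of positive mass such that the following holds for every policy. All $b_v$ lie in $\cV$. Each nonzero $z_v$ expands into the sum in \eqref{eq:rel} through a tree of depth less than $k$ of identities
\[
z=\zeta\,b_{u_i}+z'+z'',\qquad \zeta>0,\quad z\in\cV,\quad z',z''\in\cV\cup\{0\}.
\]
\end{lem}

\begin{proof}
Let $p_1,p_2$ be the transition probabilities of the action $a$ in \eqref{eq:rel}. By \eqref{eq:diag}, $\hM_{vv}=1-p_1(1-c_1)-p_2(1-c_2)$ with $c_1,c_2\in\Gamma\cup\{0\}$. Hence $z_v$ is determined by $a$, $c_1$, $c_2$ and at most three templates. Form all vectors that these data can produce. Let $\cY$ be the set of their coordinate tuples, with respect to sequences of length at most $k$, together with all tuples over $\Gamma$ of length at most $k$.

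Put $\Gamma_\pm=\Gamma\cup(-\Gamma)\cup\{0\}$. Let $\Lambda_0$ be the set of entries of tuples in $\cY$, and let
\[
\Lambda_{d+1}=\{g+c\lambda:\ g,c\in\Gamma_\pm,\ \lambda\in\Lambda_d\}.
\]
Let $\cV$ consist of the vectors $[g+\lambda y]_s$ of positive mass, where $s$ has length $l\le k$, $g\in\Gamma_\pm^l$, $\lambda\in\Lambda_k$, and $y$ is an initial segment of a tuple in $\cY$. This set contains the templates and has the stated size.

Fix $v$ and write $C_i=C_{vu_i}$. Let $\mu_i$ be the power of two in $(2^{-k-2}\delta C_i,\,2^{-k-1}\delta C_i]$. Every integer multiple of $\mu_i$ of absolute value at most $kC_i$ lies in $\Gamma_\pm$. Call a vector $z=\sum_{i\le l}\zeta_ib_{u_i}$ \emph{admissible of length $l$} if, for all $i\le l$, we have $\zeta_i\ge(2^l-1)\mu_i$ and the $i$th coordinate of $z$ is at most $C_i$. By the remarks after \eqref{eq:rel}, $z_v$ is admissible of length $|v|-1$.

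Let $z$ be admissible of length $l\ge1$. For $i=l-1,\dots,1$ in turn, choose
\[
\zeta_i''\in\bigl[(2^{l-1}-1)\mu_i,\ 2^{l-1}\mu_i\bigr)
\]
so that the $i$th coordinate $\hat g_i$ of $\zeta_lb_{u_l}+\sum_{i'<l}\zeta''_{i'}b_{u_{i'}}$ is a multiple of $\mu_i$. This is possible because the last coordinate of $b_{u_i}$ is its $i$th and equals one. Then $z''=\sum_{i<l}\zeta_i''b_{u_i}$ and $z'=z-\zeta_lb_{u_l}-z''$ are admissible of length $l-1$, and $0\le\hat g_i\le C_i$. We recurse on both, stopping at length zero.

At depth $d$ of the recursion, the coordinates of $z$ have the form $g+\lambda y$. Here $g_i$ is a multiple of $\mu_i$ with $|g_i|\le dC_i$. Either $\lambda=1$ and $y$ comes from $z_v$, or $\lambda\in\Lambda_d$ and $y$ comes from a template. To see this inductively, note that $\zeta_l=g_l+\lambda y_l\in\Lambda_{d+1}$. The coordinates of $z'$ are $(g-\hat g)+\lambda y$, and those of $z''$ are $\hat g$ minus $\zeta_l$ times those of $b_{u_l}$. An admissible vector of positive length has positive mass, so all nonzero vectors that occur lie in $\cV$.
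\end{proof}

Scale every vector of $\cV$ to mass one, and call the resulting set $\overline\cV$. It contains all $e_j$. The \emph{terminals} are the vectors $A_a/\sigma_a$, labeled by their actions. They also have mass one.

\begin{defn}
A \emph{rule} for $b\in\overline\cV$ is a representation of $b$ as a convex combination of at most four linearly independent vectors, each a terminal or a member of $\overline\cV$.
\end{defn}

To apply a rule, we draw one of its vectors with probability equal to its coefficient. If we draw a member of $\overline\cV$, we move there. If we draw the terminal of $a$, we stop and receive $r_a/\sigma_a$. A rule is determined by $b$ and its vectors.

\begin{lem}\label{lem:fast}
Let $T=3k\tau_0$. For every policy $\pi$ of $\cM$, there are a set $S\subseteq\overline\cV$ containing all $e_j$ and a function $\vartheta:S\to[1,T]$ with the following property. Each $b\in S$ has a rule that uses only members of $S$ and terminals of actions of $\pi$, and whose coefficients $p_{b'}$ satisfy
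\begin{equation}\label{eq:time}
1+\sum_{b'\in S}p_{b'}\vartheta(b')\le\vartheta(b).
\end{equation}
\end{lem}

\begin{proof}
Consider \eqref{eq:rel} and the identities of Lemma~\ref{lem:split} for $\pi$. Each has at most four terms on its right side. After scaling to mass one they are convex combinations. They define a Markov chain whose nodes are the stacks and the nodes of the expansion trees.

Let $\beta_v$ be the mass of $b_v$. From any node, the chain stops or reaches a stack within $k$ steps. From a stack $v$, the next stack is $w$ with probability $W_{vw}\beta_w/\beta_v$. So the expected number of visits to stacks is $(Z\beta)_v/\beta_v$, where $Z=(I-W)^{-1}$. Taking masses in \eqref{eq:rel} shows that $\beta=Zg$ for some $g\ge0$. By Lemma~\ref{lem:trace}(a) and Proposition~\ref{prop:factor}(c), $Z\beta\le2\tau_0\beta$. Hence the expected number of steps from any node is at most $k+2k\tau_0\le T$.

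Let $S$ be the set of scaled vectors attached to nodes. Let $\vartheta(b)$ be the least expected number of steps from a node with vector $b$. The identity at such a node satisfies \eqref{eq:time}. The convex representations of $b$ by the vectors of this identity form a polytope. A vertex that minimizes the left side of \eqref{eq:time} has linearly independent support, and so is a rule.
\end{proof}

Other choices of rules may be slow or may never stop. We exclude them by recording a bound on the expected remaining time in the state. This is a standard device for constrained MDPs~\cite{CB}.

\begin{thm}\label{thm:main}
Every discounted MDP with $m\ge2$ actions and horizon $H$ has a binary discounted lift with horizon at most $m^{O(1)}$ and at most $(m\log2H)^{O(\log m)}$ states. The matrix $R$ is nonnegative. The lift can be computed from the transition probabilities with $(m\log2H)^{O(\log m)}$ arithmetic operations and comparisons, on numbers of polynomial encoding length.
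\end{thm}

\begin{proof}
We first limit the number of successors. For an action $a$, put $q_i=p_{ai}+\sigma_a/n$ and $w_i=q_i+\dots+q_n$, with $w_{n+1}=0$. Execute $a$ in stages $1,\dots,n$. Stage $i$ moves to state $i$ with probability $p_{ai}/w_i$, continues with stage $i+1$ with probability $w_{i+1}/w_i$, and otherwise stops. The stages after the first are new states with one action and zero reward. This is a lift with at most $m^2$ actions. Each action has at most two successors and stops with probability at least $1/(mH)$. We apply the preceding lemmas to this lift, and use its notation below.

Define a process on the pairs $(b,t)$ with $b\in\overline\cV$ and $t\in[2T]$. An action at $(b,t)$ consists of a rule for $b$ and a number $t_{b'}\in[2T]$ for each member $b'$ of $\overline\cV$ in the rule, such that
\[
1+\sum_{b'}p_{b'}t_{b'}\le t .
\]
It applies the rule, and moves to $(b',t_{b'})$ if $b'$ is drawn. Repeatedly delete the states without actions and the actions that can lead to deleted states. The horizon of the remaining process is at most $2T$. We claim that $(e_j,2T)$ remains and has value $V_j(r)$ for every $r$.

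Take any policy of the new process, started at $(e_j,2T)$. The current vector, kept at its terminal after stopping, is a bounded martingale. Let $u_a$ be the probability of stopping at the terminal of $a$, divided by $\sigma_a$. Then
\[
\sum_au_aA_a=e_j,
\]
so $u\in Q(e_j)$. The expected reward is $ur\le V_j(r)$.

Conversely, let $\pi$ be optimal for $r$, and take $S$ and $\vartheta$ from Lemma~\ref{lem:fast}. At each pair $(b,t)$ with $b\in S$ and $t\ge2\vartheta(b)$, use the rule of that lemma with $t_{b'}=\lceil2\vartheta(b')\rceil$. This is an action, since
\[
1+\sum_{b'}p_{b'}t_{b'}\le2+2\sum_{b'}p_{b'}\vartheta(b')\le2\vartheta(b)\le t .
\]
These actions lead only to pairs of the same kind, so none of these pairs is deleted. The resulting vector $u\in Q(e_j)$ is supported on the actions of $\pi$. It is therefore the vector of action counts of $\pi$, and $ur=V_j(r)$. This proves the claim.

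Choose $d$ such that $2^d\le(m\log2H)^{O(\log m)}$ bounds the number of actions per state. If $d\le m$, apply Lemma~\ref{lem:binary}. The horizon becomes $2dT\le m^{O(1)}$, and the values of the states $(e_j,2T)$ are unchanged. If $d>m$, use instead the trivial lift of the original MDP. In it, each state has one action for each of the at most $2^m$ policies, and this action stops at once and pays the value of the policy. Lemma~\ref{lem:binary} turns it into a binary lift with horizon $m$ and at most $2^mn+1\le2^dn$ states.

The construction of the pair process only enumerates $\overline\cV$, solves linear systems with at most four unknowns, and deletes states. It never computes an order or a factorization for any particular policy.
\end{proof}

\section{Consequences for Grid-LPs and dynamic programming}\label{sec:grid}

A Grid-LP can be put into stochastic form in polynomial time, by a transformation that does not depend on the objective \cite[Sections 3 and 5]{Kla}. The resulting discount factor has polynomial encoding length.

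\begin{cor}
A Grid-LP with $m$ inequalities and encoding length $\mathcal L$ reduces in time $\mathcal L^{O(\log m)}$ to a Cube-LP in stochastic form with discount factor $1-1/H'$, where $H'\le m^{O(1)}$. The constraints of the Cube-LP do not depend on the objective. For every objective, Dantzig's simplex method solves the Cube-LP in $\mathcal L^{O(\log m)}$ pivot steps.
\end{cor}

\begin{proof}
Apply Theorem~\ref{thm:main} to the stochastic form, and give the lift the right-hand side $\mathbf 1$. An optimal basis of the Cube-LP yields the values of all states of the lift, and hence all $V_j(r)$. The actions that attain the maxima in the original Bellman equations give an optimal basis of the Grid-LP. The number of pivot steps is polynomial in $H'$ and the size of the lift~\cite{Ye}.
\end{proof}

A \emph{monotone circuit} is an acyclic circuit whose gates compute maxima and linear combinations with nonnegative coefficients. Value iteration is such a circuit, of depth $O(H\log(1/\xi))$ for error $\xi H\|r\|_\infty$. The factor $H$ can be removed from the depth.

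\begin{cor}
For every discounted MDP and every $\xi\in(0,1/2)$, there is a monotone circuit of depth $m^{O(1)}\log(1/\xi)$ and size $(m\log2H)^{O(\log m)}\log(1/\xi)$ that, on every input $r\in\mathbb R^m$, computes all values $V_j(r)$ within $\xi H\|r\|_\infty$.
\end{cor}

\begin{proof}
Let $H'$ be the horizon of the lift. A terminal pays at most $mH\|r\|_\infty$ in absolute value, and Lemma~\ref{lem:binary} enlarges values by a factor of at most $H'$. So all values in the lift are at most $H'mH\|r\|_\infty$ in absolute value. The same bound holds for the trivial lift. Compute $Rr$, and run $\lceil H'\ln(H'm/\xi)\rceil$ rounds of value iteration from zero.
\end{proof}

\section{A lower bound on the size of the reduction}\label{sec:lower}

We show that the size in Theorem~\ref{thm:main} must grow with a power of $\log H$, even if an exponential horizon is allowed in the lift. The proof counts the policies that can share an intermediate result, in the tradition of~\cite{JS,HS}. The shift to nonnegative rewards follows \cite[Proposition 3.2]{HL}.

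\begin{thm}\label{thm:lower}
For all large $n$, there is a binary discounted MDP with $O(n)$ states and $\log H=O(n2^n)$ such that every lift with horizon at most $2^n$ has at least $2^{n/13}\ge(\log H)^{1/14}$ actions.
\end{thm}

\begin{proof}
\emph{The instance.} Put $\xi=2^{-4n}$ and $\theta=2^{-9n}$. There are a hub $0$ and two chains of states $(c,i)$, with $c\in\{1,2\}$ and $i\in[n]$. The hub has one action, which moves to $(1,1)$ or $(2,1)$ with equal probability. State $(1,i)$ has label $i$, and state $(2,i)$ has label $n+1-i$. A state with label $\beta$ has a safe action, which advances along its chain. It also has a risky action, which advances with probability $\theta^{2^\beta}$ and otherwise returns to the hub. Advancing from $(c,n)$ stops the process.

There are $m=4n+1$ actions, and the horizon is at most $(n+1)\theta^{-2^{n+1}}$. Lemma~\ref{lem:binary}, with $t_j$ the largest expected number of steps from $j$, gives a binary discounted version. Any lift of that version has a flow polytope that maps linearly onto $Q(e_0)$. Suppose that such a lift has horizon at most $2^n$ and $N\le2^n$ actions.

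For $S\subseteq[n]$, let $\pi_S$ be the policy that is risky exactly at the labels in $S$. Arrange the states on a cycle in the order
\[
(2,n),\dots,(2,1),\ 0,\ (1,1),\dots,(1,n).
\]
Name each edge along a chain by its endpoint farther from the hub, and name the closing edge $*$. Let $f_e$ be the probability under $\pi_S$ of reaching state $e$ from the hub before returning. Put $f_0=1$. Let $f_*$ be the probability of running through a given chain, which is the same for both chains. For every edge $e$,
\[
f_e=\tfrac12\,\theta^{\sum_{\beta\in S\cap I(e)}2^\beta},
\]
where $I(e)$ is the set of labels passed before $e$, and $I(*)=[n]$. Around the cycle, $I(e)$ gains $1,\dots,n$ in turn and then loses them in the same order, with one idle step. So for edges at distance $d$, the sets $I(e)$ differ in at least $d-1$ labels.

Let $u\ge0$ be supported on the actions of $\pi_S$, and index it by states. Let $b$ be its divergence, let $b_*$ be the mass of $b$, and put $x_j=u_j/f_j$. With $x_{(c,0)}=x_0$,
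\[
b_{(c,i)}=f_{(c,i)}\bigl(x_{(c,i)}-x_{(c,i-1)}\bigr),\qquad b_*=f_*\bigl(x_{(1,n)}+x_{(2,n)}\bigr).
\]
Call $|b_e|/f_e$ the \emph{jump} of $x$ at $e$. It is at most $\|x\|_1$, and at least the difference of $x$ across $e$. For the vertex of $Q(e_0)$ given by $\pi_S$, the vector $x$ is constant and positive.

\emph{Intermediate vectors of the lift.} Regard the rows $R_a$ of the reward map as vector rewards in $\mathbb R^m$. Let $K_q$ be the polytope of expected total vectors achievable from state $q$, and let $\mu_q$ be its entrywise minimum. Replace the reward of each action $a$ by
\[
R_a+\sum_qp_{aq}\mu_q-\mu_{j(a)}\ \ge\ 0 .
\]
This translates $K_q$ by $-\mu_q$. Add a root with one action, which moves to the initial state and restores its shift. This reward is nonnegative too, and $K_{\rm root}=Q(e_0)$. Delete the states that are unreachable from the root.

For each action $a$ with new reward $R_a$, we have $K_{j(a)}\supseteq R_a+\sum_qp_{aq}K_q$. Starting from the root, it follows that all points of any one $K_q$ have the same divergence. Write the outcome of each action as a sum, in a fixed order, of the $m$ entries of its reward and at most $N$ successor terms. Each partial sum has a divergence that does not depend on the policy. Let $\mathcal B$ be the set of these divergences. Then $|\mathcal B|\le(N+1)(N+m)$.

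Fix $S$. Some policy of the lift attains the vertex given by $\pi_S$. At the states that this policy reaches, all partial sums are nonnegative and supported on the actions of $\pi_S$. We scale them by $f$ as above, and write $x^q$ for the full sum at $q$. Call a vector $x$ \emph{local} if the edges with jump greater than $\xi\|x\|_1$ have pairwise distances less than $n/6$.

\emph{Some partial sum is not local.} Suppose that all of them are local, and let $\lambda(x)$ denote the median entry of $x$. The large jumps of a local vector lie on an arc with fewer than $n/3$ interior states. Outside these states, every entry is within $3n\xi\|x\|_1$ of $\lambda(x)$. Three such arcs do not cover the cycle. So if $x=x'+x''$ and all three vectors are nonnegative and local, then
\[
\lambda(x)\le\lambda(x')+\lambda(x'')+6n\xi\|x\|_1 .
\]
Multiples of unit vectors are local and have median zero. Hence at each reached state $q$, with action $a$,
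\[
\lambda(x^q)\le\sum_{q'}p_{aq'}\lambda(x^{q'})+6n\xi(N+m)\|x^q\|_1 .
\]
Let $P'$ be the transition matrix of the policy on the reached states, and let $Z=(I-P')^{-1}$. Then $\tr Z\le(N+1)2^n$. The vector $(\|x^q\|_1)_q$ equals $Zg$ for some $g\ge0$. So Lemma~\ref{lem:trace}(a) gives
\[
\lambda(x^{\rm root})\le6n\xi(N+m)(N+1)2^n\,\|x^{\rm root}\|_1 .
\]
But $x^{\rm root}$ is constant, so $\|x^{\rm root}\|_1=(2n+1)\lambda(x^{\rm root})>0$. For large $n$ this is a contradiction.

\emph{Counting.} Thus each $S$ yields a vector $b\in\mathcal B$ and edges $e,e'$ at distance at least $n/6$ whose jumps differ by a factor less than $1/\xi$. The triple $(b,e,e')$ determines $f_e/f_{e'}$ up to a factor $\xi^{-2}$. This ratio is an integer power of $\theta<\xi^2$, so it is determined exactly. Its exponent is a sum of terms $\pm2^\beta$, over those $\beta\in S$ that lie in exactly one of $I(e)$ and $I(e')$, with signs fixed by $e$ and $e'$. The triple therefore determines $S$ on at least $n/6-1$ labels. It follows that
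\[
(N+1)(N+m)(2n+1)^2\ge2^{n/6-1},
\]
and $N\ge2^{n/13}$ for large $n$.
\end{proof}

An acyclic MDP has horizon at most its number of states. So Theorem~\ref{thm:lower} also shows that the cycles in Theorem~\ref{thm:main} cannot be removed at subexponential cost.

We do not know whether the size $(m\log2H)^{O(\log m)}$ can be lowered to a polynomial in $m$ and $\log H$. Nor do we claim anything for two-player games. Our proof depends on a single player choosing both the policy and the templates that describe it.

\end{document}
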